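# HOW MUCH ONE TRAINING RECORD CAN HIDE: $2^{\Theta(m^2)}$ RELU HISTORIES BEYOND STRETCHABILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We count the breakpoint histories that can share one empirical training record of a one-dimensional ReLU network of width $m$. For one two-sample training set, a single record was known to be compatible with every stretchable complete reversal, a class of size $m^{5m+o(m)}$. We show that on every training set with at least two inputs, one record of constant-rate gradient descent is compatible with all of these and with at least $2^{m^2/4-O(m)}$ complete reversals in total. Almost none of them are stretchable. The records agree exactly, and the statement holds on an open set of initializations. For $N$ steps and breakpoints confined to one gap of the data, we determine the largest number of hidden bits: it is $\Theta(m\min\{m,\log(mN)\})$. Gradient flow also hides $2^{m^2/4-O(m)}$ reversals on suitable data. The stretchable ambiguity extends to Gaussian initialization, with records that agree for all time.

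## 1 INTRODUCTION

The empirical training record of a network is the time series of its training predictions, loss, empirical neural tangent kernel (NTK), parameter norm, gradient norm and Hessian spectrum. For a shallow ReLU network on the line, the breakpoint history is the order in which the kinks of the learned function pass one another.

Anonymous (2026, Theorem 3.1) showed that the record does not determine the history. On the training set with inputs $0,1$ and zero labels, every record from a certain open set is shared by runs realizing all *stretchable* complete reversals. These are the crossing orders of $m$ straight lines. We ask whether stretchability is the true limit, and how many histories one record can hide.

**Main results. A sharp count of hidden histories.** Stretchability is not the limit. Once two samples are active, gradient descent can hide $2^{m^2/4-O(m)}$ complete reversals in one record, including all stretchable ones. The inputs, labels and sample weights are arbitrary. This raises the hidden information from $\Theta(m\log m)$ to $\Theta(m^2)$ bits. For runs confined to one gap, we prove upper and lower bounds of the same order for every number of steps (Theorem 3.1).

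**Further settings.** We also prove the following.

1. Gradient flow hides all stretchable reversals on every training set, and $2^{m^2/4-O(m)}$ reversals on a suitable one.
2. For an open class of training sets, the gradient-descent count holds with at most one crossing per step.
3. A Gaussian initialization shares its entire record, with high probability, with runs performing prescribed stretchable reversals in every bounded gap.

These address the three questions left in the discussion of Anonymous (2026): other data, longer training, and the range of histories.

**Relation to prior work.** Neurons with a common activation pattern follow a common linear update (Maennel et al., 2018), so their second moments form a closed system. Anonymous (2026, Appendix N) deduces equality of records from this and from an orthogonal symmetry of the kind studied by Zhao et al. (2023). Our Lemma A.2 restates that argument. Encoding lines in a small cluster of neurons is also an idea of Anonymous (2026). Guo et al. (2026) use the same moments to count the bits needed to predict training outputs. We count histories when those outputs are already known.

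Complete reversals are the simple allowable sequences of Goodman and Pollack (1980). There are $m^{(1/2+o(1))m^2}$ of them (Stanley, 1984), and $m^{5m+o(m)}$ are stretchable (Araujo et al., 2026, Theorem 1.3). Our histories come from sweeping the vertices of a line arrangement with a line that is allowed to tilt. Kynčl and Soukup (2026) study such sweeps for general point sets. Our upper bound adapts the cutpath argument of Knuth (1992), also used by Felsner and Valtr (2011). Our lower bound uses the period-two oscillation familiar from the edge of stability (Cohen et al., 2021). The new steps are to make training tilt the sweep, to convert the tilt into quadratically many independent choices, and to place all the resulting runs on one exact record.

## 2 MODEL, RECORDS, AND HISTORIES

A training set $d=\{(x_i,y_i,\lambda_i)\}$ has finitely many distinct inputs and weights $\lambda_i>0$. Put

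$$f_\theta(x)=c+\sum_{j=1}^m a_j\,\mathrm{ReLU}(w_jx+b_j),\qquad r_i=f_\theta(x_i)-y_i,\qquad L_d=\tfrac12\sum_i\lambda_ir_i^2 .$$

All parameters are trained, by gradient flow (GF), $\dot\theta=-\nabla L_d$, or by gradient descent (GD), $\theta_{k+1}=\theta_k-\eta_k\nabla L_d(\theta_k)$. A GD run is the polygon through its iterates, with node $k$ at time $k$. The *record* of a run is the time series of

$$\Big((f_\theta(x_i))_i,\ L_d,\ \big(\langle\nabla_\theta f_\theta(x_i),\nabla_\theta f_\theta(x_l)\rangle\big)_{i,l},\ \|\theta\|,\ \|\nabla L_d\|,\ \operatorname{spec}\nabla^2L_d\Big).$$

**Histories.** A neuron with $a_j,w_j>0$ has breakpoint $t_j=-b_j/w_j$. Breakpoints are labeled by their initial order, and the *history* lists the crossing pairs chronologically. Crossings must be transverse, occur one at a time, and avoid the two ends of the run. At a GD node, transverse means that the two one-sided relative velocities have the same nonzero sign. In a *complete reversal*, each pair crosses exactly once.

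An *arrangement* is a list of affine functions $\ell_1,\dots,\ell_m$ with slopes $\ell_1'<\dots<\ell_m'$. Lines $i$ and $j$ meet at a *vertex* $(\xi_{ij},h_{ij})$. If the abscissas $\xi_{ij}$ are distinct, their order is a complete reversal. Such a reversal is *stretchable*, and the arrangement is a *witness* for it.

A *gap* is a component $I$ of $\mathbb R\setminus\{x_i\}$ with at least one input to its right. Let $\sigma$ index the inputs to its right. A neuron is *confined* to $I$ if $a,w>0$ and $-b/w\in I$ throughout the run. A run is confined if all its neurons are.

**Definition 2.1.** An optimizer with a fixed finite horizon *hides* a set $\mathcal W$ of complete reversals if there is a nonempty open $\mathcal U\subset\mathbb R^{3m+1}$ with this property: for all $\theta\in\mathcal U$ and $\omega\in\mathcal W$, some $\theta_\omega\in\mathcal U$ has history $\omega$ and the same record as $\theta$. It hides $\mathcal W$ *in $I$* if all runs from $\mathcal U$ are confined to $I$.

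**Propagators.** Write $\bar x=(x,1)$ and $R=(R_1,R_2)=\sum_{i\in\sigma}\lambda_ir_i\bar x_i$. The gradient in a confined neuron $z=(a,w,b)$ is

$$B(R)z=(R_1w+R_2b,\ aR_1,\ aR_2).$$

Hence $z(\tau)=\Phi(\tau)z(0)$ for one matrix $\Phi$, the *propagator*, with $\Phi(0)=\mathrm{Id}$. For GF, $\dot\Phi=-B(R)\Phi$. For GD, $\Phi(k+s)=(\mathrm{Id}-s\eta_kB(R(k)))\Phi(k)$ for $0\le s\le1$. A *test neuron* is a vector of $\mathbb R^3$ that is moved by $\Phi$ and has no effect on the run.

Let $\phi_a,\phi_w,\phi_b$ be the rows of $\Phi$, and put $p=(p_a,p_w,p_b)=\phi_w\times\phi_b$. For initial vectors $z_i,z_j$, the Binet–Cauchy identity gives

$$F_{ij}(\tau):=(w_ib_j-w_jb_i)(\tau)=\det(z_i,z_j,p(\tau)).\tag{1}$$

For confined neurons this has the sign of $t_i-t_j$. Under GF,

$$p(0)=(1,0,0),\qquad \dot p=R_1\,\phi_b\times\phi_a+R_2\,\phi_a\times\phi_w .\tag{2}$$

Under GD, $p$ is affine on each step, because $\phi_a\times\phi_a=0$. Its slope is $\eta_k$ times the right side of (2) at node $k$. When $\Phi=\mathrm{Id}$, that right side is $(0,R_1,R_2)$.

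**Charts.** Take a confined test neuron $z_*$ and independent linear forms $P,U,V$ on $\mathbb R^3$, with $P(z_*)=U(z_*)=0$ and $P(p)>0$ along the run. Define the *clock* and the *tilt* by

$$X=U(p)/P(p),\qquad Y=V(p)/P(p).$$

These data form a *chart* if $X$ has positive derivative, one-sided at nodes.

## 3 ARBITRARY TRAINING SETS

Throughout, $q=\lfloor m/2\rfloor$.

**Theorem 3.1.** *There are absolute constants $c_0,C_0>0$ such that the following holds. Let $d$ be any training set, $I$ a gap with at least two inputs to its right, and $m\ge3$.*

1. *For every $N\ge1$ and every positive cap, $N$ steps of GD at some constant rate below the cap hide in $I$ a set $\mathcal W_N$ that contains all stretchable complete reversals and satisfies*
$$\log|\mathcal W_N|\ge c_0\,m\min\{m,\log(mN)\}.$$
*If $N$ is large enough in terms of $m$, then $|\mathcal W_N|\ge2^{q(q-1)}$.*

2. *For any $N$-step schedule, the runs confined to $I$ that share one record realize at most $\exp(C_0\,m\min\{m,\log(mN)\})$ complete reversals.*

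3. *Over all training sets, records and horizons, at most $3^{\binom m2}m^{C_0m}$ complete reversals occur in GF or GD runs that have at least $m-1$ neurons confined to one gap.*

**Remark 3.2.** Every training set with at least two inputs has such a gap. For the two-sample set of Anonymous (2026), take $I=(-\infty,0)$. With three or more samples, $I$ can lie between two inputs.

**Remark 3.3.** For large $N$, the stretchable fraction of $\mathcal W_N$ is at most $2^{-m^2/4+O(m\log m)}$. Part 2 shows that exponentially many steps are needed to hide $\Omega(m^2)$ bits. Part 3 and Stanley's count show that, for large $m$, confined runs cannot realize all complete reversals.

*Proof.* Parts 2 and 3 are proved in Appendix C. For part 1, we construct a one-neuron run whose tilt alternates in sign. We then sweep mirror-symmetric arrangements with it.

*The run.* Fix $t_*\in I$ and put

$$v=(1,-t_*),\qquad e_2=(0,1),\qquad H=\sum_{i\in\sigma}\lambda_i\bar x_i\bar x_i^\top,\qquad \mu=v\cdot Hv .$$

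Since $|\sigma|\ge2$, the matrix $H$ is positive definite. A network with one confined neuron satisfying $a(w,b)=\alpha v$ has

$$R=R(\alpha,c):=H(\alpha v+ce_2)-\sum_{i\in\sigma}\lambda_iy_i\bar x_i .$$

We have $v\cdot He_2=\sum_{\sigma}\lambda_i(x_i-t_*)>0$. Thus for each $\alpha$ there is a $c$ with $v\cdot R(\alpha,c)=0$. Also $R(\alpha,c)=0$ for only one pair. Fix $\alpha>0$ and $c$ such that $R^\circ=R(\alpha,c)$ is nonzero and orthogonal to $v$. Put $\bar R=R^\circ/|R^\circ|^2$, and choose $\gamma\in(0,\alpha)$ with $\gamma|\bar R\cdot Hv|\le1/16$.

For small $\delta>0$, start from this $c$ and take

$$a=\sqrt\delta\,(\alpha+\gamma),\qquad (w,b)=v/\sqrt\delta,\qquad \eta=2\delta/\mu .$$

In the variables $\hat a=a/\sqrt\delta$ and $\hat v=\sqrt\delta\,(w,b)$, a step is

$$\hat a^+=\hat a-\tfrac2\mu R\cdot\hat v,\qquad \hat v^+=\hat v-\eta\delta\,\hat aR,\qquad c^+=c-\eta\sum_i\lambda_ir_i .$$

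This map is polynomial in $(\hat a,\hat v,c,\delta)$. At $\delta=0$ it fixes $\hat v$ and $c$. It also negates $\hat a-\alpha$, because $R\cdot v=\mu(\hat a-\alpha)$. Hence, for fixed $N$ and $0\le k\le N$,

$$\hat a(k)=\alpha+(-1)^k\gamma+O(\delta),\qquad \hat v(k)=v+O(\delta),\qquad R(k)=R^\circ+(-1)^k\gamma Hv+O(\delta).$$

For small $\delta$, the neuron is confined and $\eta$ is below the cap.

*The chart.* Let $\psi$ be the function that is affine between integers and has $\psi(k)=(-1)^k$. Since $\Phi=\mathrm{Id}+O(\delta)$, the GD form of (2) gives

$$p_a=1+O(\delta^2),\qquad (p_w,p_b)=\eta\Big(\tau R^\circ+\tfrac\gamma2(1-\psi(\tau))Hv+O(\delta)\Big).$$

These estimates hold in $C^1$ on each step. Let $z_*=(\delta(\alpha+\gamma),v)$, a positive multiple of the initial neuron. For $(a,u)\in\mathbb R\times\mathbb R^2$, define

$$P=a-\delta(\alpha+\gamma)\frac{v\cdot u}{|v|^2},\qquad U=\frac{\bar R\cdot u}{\eta},\qquad V=v\cdot u-\delta\gamma a .$$

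The forms $P,U$ are independent and vanish at $z_*$, while $V(z_*)>0$. Moreover $P(p)=1+O(\delta^2)$, and

$$X=\tau+\tfrac\gamma2(1-\psi)\,\bar R\cdot Hv+O(\delta),\qquad Y=-\delta\gamma\,(\psi+O(\delta)).$$

Fix $\delta$ small. Then $X'>0$, $X(0)=0$ and $|X-\tau|<1/8$. If $|X-k|\le1/8$ for an integer $k$, then $|\tau-k|<1/4$, so $(-1)^k\psi>1/2$. Therefore

$$|X-k|\le\tfrac18\quad\Longrightarrow\quad \operatorname{sign}Y=(-1)^{k+1}.\tag{3}$$

*The histories.* Call an arrangement *normalized* if $\ell_1=0$ and $\ell_m(\xi)=\xi$. A *twin* is a pair of vertices with equal abscissas and different heights.

Take a finite family of normalized arrangements. Translate them by a common amount so that all abscissas lie in $(0,N-1/8)$. By Lemmas A.1 and A.3, GD hides in $I$ a set containing one complete reversal for each arrangement. Its crossings are ordered by abscissa, and the order within a twin is decided by the sign of $Y$. If the translation is an even integer, (3) shows that a twin within $1/8$ of an integer is ordered by the parity of that integer.

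We always include a normalized witness for each stretchable reversal, contracted so that its abscissas lie in $(-1/4,1/4)$. If nothing else is included, we translate by $1/2$. There are at least two stretchable reversals for $m\ge3$, and $m^{5m+o(m)}$ asymptotically. Thus $\log|\mathcal W_N|\ge c_1m\log m$ for an absolute $c_1>0$.

Next put $k=\min\{\lfloor q/2\rfloor,\lfloor\log_{20}(N/(7m))\rfloor\}$. If $k\ge1$, add the arrangements of Lemma B.2. Their abscissas lie in $[-A,A]$, where $A=3m\,20^k$. Since $N\ge2A+3$, we can translate by the even integer $A+2$. They yield $2^{k(q-k)}\ge2^{kq/2}$ different histories. The stated bound follows from

$$\min\{m,\log(mN)\}=O(\log m+\max\{k,0\}).$$

Finally, Lemma B.1 gives a normalized arrangement with $q(q-1)$ twins. For each assignment of parities, some dilation puts every twin within $1/8$ of an integer of the assigned parity. For large $N$ these finitely many dilations also fit, after a larger even translation. They yield $2^{q(q-1)}$ different histories. □

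## 4 FURTHER SETTINGS

The results of this section are proved in Appendix D.

### 4.1 Gradient flow

**Theorem 4.1.**

1. *For every training set, every gap $I$ and every $m\ge3$, GF on some finite interval hides all stretchable complete reversals in $I$, with $\mathcal U\subset\{c<0\}$. For each $\theta\in\mathcal U$, the same $\theta_\omega$ work for GD at arbitrarily small constant rates.*

2. *Let $m\ge4$ and $q'=\lfloor(m-1)/2\rfloor$. There is a training set with unit weights and integer labels in $[-5,5]$ on which GF hides $2^{q'(q'-1)}$ complete reversals of all $m$ breakpoints. All neurons but one are confined to one gap.*

For inputs $0,1$, zero labels and $I=(0,1)$, part 1 is the main theorem of Anonymous (2026) at widths $m\ge3$.

In part 2, the remaining neuron passes finitely many inputs. It does so transversally, with velocities of the same nonzero sign on both sides. At those instants records are compared by one-sided limits, as in Anonymous (2026). By Theorem 3.1(3), the order $m^2$ of the exponent is optimal for such runs.

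### 4.2 One crossing per step

In Theorem 3.1, two histories may differ only inside GD steps. Under a condition on the data, the iterates alone distinguish them.

**Theorem 4.2.** *Let $m\ge3$. Suppose that $I$ has at least one input to its left and at least two to its right, and that the weighted least-squares line of the samples to its right has positive slope. Then GD, for some finite horizon and some constant rate below any given cap, hides in $I$ a set of at least $2^{q(q-1)}$ complete reversals that contains all stretchable ones. In each run from $\theta_\omega$, any two crossings are strictly separated by a node.*

### 4.3 Random initialization and unbounded time

**Theorem 4.3.** *Fix a training set. Draw $w_j,b_j,c\sim\mathcal N(0,1)$ and $a_j\sim\mathcal N(0,1/m)$ independently. For each bounded gap $I$, let $m_I$ count the neurons with $w_j>0$ whose breakpoints start in $I$. With probability tending to one as $m\to\infty$, the following hold.*

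1. *Each $m_I$ is $\Theta(m)$. GF exists for all time, and its loss tends to zero.*

2. *Choose any stretchable complete reversal $\omega_I$ on $m_I-6$ labels for each bounded gap. Then another initialization has the same record on $[0,\infty)$ and has, for each $I$, a group of $m_I-6$ neurons that are confined to $I$ forever and whose history begins with $\omega_I$.*

## 5 DISCUSSION

With one active sample, $R$ stays on a fixed line. A second active sample lets its direction oscillate, and this raises the hidden information to $\Theta(m^2)$ bits. Our bounds place the coefficient of $m^2$ between $1/4$ and $\frac12\log_23$.

The quadratic constructions use small open sets and neurons of very different sizes. Their GD rates are small in absolute terms but are tuned to the curvature. The quadratic GF construction uses data that depend on $m$, and we do not know whether a fixed training set suffices. In Theorem 4.3 the record is typical, while the comparison initialization is constructed. Our upper bounds do not cover runs in which many breakpoints pass training inputs.

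## A FROM ARRANGEMENTS TO ONE RECORD

Every arrangement can be normalized: replace $\ell_j$ by $(\ell_j-\ell_1)/(\ell_m'-\ell_1')$ and translate $\xi$. This preserves the order of the abscissas and the vertical order within twins. The *dilation* by $s>0$ replaces $\ell_j(\xi)$ by $s\ell_j(\xi/s)$. It multiplies each vertex by $s$ and preserves normalization.

For a line $\ell$, write $[\ell]=(\ell',1,-\ell(0))$. Expanding the determinant gives

$$\det\big([\ell_i],[\ell_j],(1,Y,X)\big)=(\ell_i'-\ell_j')\,(X+h_{ij}Y-\xi_{ij}).\tag{4}$$

This vanishes when the tilted line $\xi=X+hY$ passes through the vertex.

**Lemma A.1 (Tilted sweeps).** *Fix a chart on $[0,T]$. Take finitely many arrangements with $\ell_1=0$, a common $\ell_m$, and all abscissas in $(X(0),X(T))$. There are a sign $\varsigma$ and, for each arrangement, confined test neurons $z_1,\dots,z_m$ arbitrarily close to $z_*$ with these properties.*

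1. *They perform a complete reversal. Also $z_1=z_*$, and $z_m$ is common to the family.*
2. *The pair $i,j$ crosses arbitrarily close to the time when $X=\xi_{ij}$.*
3. *In a twin with abscissa $\xi$, the higher vertex comes first if $\varsigma Y>0$ when $X=\xi$, and second if $\varsigma Y<0$.*

*Proof.* Rescale $V$ so that $V(z_*)=1$; a change of sign is absorbed in $\varsigma$. Let $(f_1,z_*,f_2)$ be the basis dual to $(P,V,U)$, with determinant $\Delta$. Choose a small $\kappa$ with $\kappa\Delta<0$. Let $z_j$ have coordinates $[\kappa\ell_j]$ in this basis. These vectors tend to $z_*$ as $\kappa\to0$, so they are confined. By (1) and (4),

$$F_{ij}=\kappa\Delta\,P(p)\,(\ell_i'-\ell_j')\,(X+\kappa h_{ij}Y-\xi_{ij}).$$

For small $\kappa$, the last factor starts negative, ends positive and has positive derivative. Thus $t_1<\dots<t_m$ initially, and each pair crosses once, transversally, near the stated time. For a twin with heights $h^+>h^-$, the two last factors differ by $\kappa(h^+-h^-)Y$. This proves property 3.

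It remains to remove simultaneous crossings. For small $\kappa$, the expression $X+\kappa\ell_i(\xi)Y-\xi$ is strictly decreasing in $\xi$. Moving a vertex to the right along $\ell_i$ therefore strictly delays its crossing.

Consider two different pairs. If some $j\notin\{1,m\}$ belongs to exactly one of them, a vertical shift of $\ell_j$ changes exactly one of the two times. Otherwise the pairs are $\{1,j\}$ and $\{j,m\}$, and the shift moves the two times in opposite directions. So each coincidence holds on a closed, nowhere dense set of shifts of $\ell_2,\dots,\ell_{m-1}$. A small shift avoids all of them and preserves the strict orders already obtained. □

A *block* is a set of neurons to which we assign one activation pattern $\sigma$. In the *frozen model*, the block contributes $\mathbf 1_{i\in\sigma}\sum_ja_j(w_jx_i+b_j)$ to $f(x_i)$. This is the true model as long as its neurons keep that pattern strictly. The *state* of an initialization consists of the block's Gram matrix $G=\sum_jz_jz_j^\top$ and all parameters outside the block.

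**Lemma A.2 (Equal states; Anonymous, 2026).** *In the frozen model, the state determines the propagator and the paths of the parameters outside the block. Together with the block size, it determines the record.*

*Proof.* The block contributes $\mathbf 1_{i\in\sigma}\,\phi_aG(x_i\phi_w+\phi_b)^\top$ to $f(x_i)$. Hence $\Phi$ and the other parameters solve a closed system with parameter $G$.

Let $Z$ and $\tilde Z$ have the block neurons of two initializations as rows. If they have the same size and $Z^\top Z=\tilde Z^\top\tilde Z$, then $\tilde Z=OZ$ for an orthogonal $O$. The map $Z\mapsto OZ$ is a linear isometry of parameter space that preserves all training predictions. It sends one run to the other, transforms gradients orthogonally, and conjugates Hessians. Every entry of the record is therefore preserved. □

The next lemma shows that two shared neurons suffice to match the states of a whole family.

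**Lemma A.3 (Two shared neurons).** *Take a block of size at least three and a state with $G=\mu zz^\top$, $\mu\ge0$. Let $\mathcal W$ be a set of complete reversals. Assume the following.*

1. *For each $\omega\in\mathcal W$, the block can be filled with confined test neurons of this state which, together with any outside neurons, have history $\omega$.*
2. *All these fillings contain $z$ and a common second vector $z'$.*
3. *Outside neurons keep $a,w>0$. They change activation only under GF, transversally, one at a time, and at finitely many interior times at which they take part in no crossing.*

*Then the optimizer hides $\mathcal W$ with the block confined. The states and crossing times can be taken arbitrarily close to the given ones.*

*Proof.* The propagator depends continuously on the state, in $C^1$ for GF and in $C^1$ on each step for GD. Outside neurons do so uniformly, and in $C^1$ away from their activation changes. Confinement and isolated transverse crossings are stable under such perturbations. So there are neighborhoods $\mathcal N$ of the state and $\mathcal V$ of $\mathrm{Id}\in GL_3(\mathbb R)$ such that each filling, transformed by any matrix in $\mathcal V$, stays confined and keeps its history under any state in $\mathcal N$. Positive rescaling of a test neuron affects neither property.

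The vectors $z,z'$ are independent, since their breakpoints differ. Rescale them so that the state with Gram matrix $zz^\top+z'z'^\top$ lies in $\mathcal N$. Use linear coordinates in which they are the first two basis vectors.

No third neuron of a filling lies in their span. Otherwise, by (1), all three breakpoints would meet when $z$ and $z'$ cross. For small $\epsilon>0$, we can therefore rescale the remaining neurons of each filling so that the filling has Gram matrix

$$G_\omega=\begin{pmatrix}\mathrm{Id}_2+\epsilon A_\omega&\epsilon u_\omega\\ \epsilon u_\omega^\top&\epsilon\end{pmatrix},$$

where $A_\omega$ and $u_\omega$ do not depend on $\epsilon$. Put

$$D_\omega=(\mathrm{Id}_2+\epsilon A_\omega)^{1/2},\qquad M_\omega=\begin{pmatrix}D_\omega&0\\ \epsilon u_\omega^\top D_\omega^{-1}&\sqrt{1-\epsilon u_\omega^\top D_\omega^{-2}u_\omega}\end{pmatrix},\qquad G_*=\operatorname{diag}(1,1,\epsilon).$$

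Multiplication gives $G_\omega=M_\omega G_*M_\omega^\top$, and $M_\omega\to\mathrm{Id}$ as $\epsilon\to0$. Fix $\epsilon$ so that every $M_\omega^{-1}$ lies in $\mathcal V$ and the state with Gram matrix $G_*$ lies in $\mathcal N$.

Since $G_*$ is positive definite, this state has a neighborhood $\mathcal N'\subset\mathcal N$ on which $G^{1/2}G_*^{-1/2}M_\omega^{-1}\in\mathcal V$ for all $\omega$. Applying this matrix to the rescaled filling gives Gram matrix exactly $G$. Thus every state in $\mathcal N'$ has, for each $\omega$, an initialization with confined block and history $\omega$.

Let $\mathcal U$ consist of all initializations with state in $\mathcal N'$ and confined block. This set is open and nonempty. Lemma A.2 gives equality of the records. □

## B TWO MIRROR-SYMMETRIC FAMILIES

**Lemma B.1.** *There is a normalized arrangement of $m$ lines with $q(q-1)$ twins and no other repeated abscissa that has the following property. Fix a period $\Pi>0$ and, for each twin, a nonempty open subset of $\mathbb R/\Pi\mathbb Z$. Then there is $\Lambda$ such that every interval of length $\Lambda$ in $(0,\infty)$ contains an $s$ for which dilation by $s$ sends every twin abscissa into its subset.*

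*Proof.* Take the lines $\pm(\beta_i\xi-\alpha_i)$ for $1\le i\le q$. If $m$ is odd, add $\beta_0\xi-\alpha_0$. Choose $0<\beta_0<\dots<\beta_q$ and $\alpha_q=0$, with all the other coefficients algebraically independent over $\mathbb Q$. The two lines of extreme slope meet at $\xi=0$, so normalization does not change abscissas.

By symmetry, each of the numbers

$$\frac{\alpha_i-\alpha_j}{\beta_i-\beta_j},\qquad \frac{\alpha_i+\alpha_j}{\beta_i+\beta_j}\qquad(1\le i<j\le q)$$

is the abscissa of two vertices with opposite heights. As rational functions, these expressions have poles on different hyperplanes, so they are linearly independent. Their values are therefore linearly independent over $\mathbb Q$.

The remaining abscissas are $\alpha_i/\beta_i$ and, for odd $m$, $(\alpha_0\pm\alpha_i)/(\beta_0\pm\beta_i)$, where $1\le i\le q$. All the listed rational functions are distinct, so there is no other coincidence. In particular the opposite heights are nonzero, and we have $q(q-1)$ twins.

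By Kronecker's theorem, the real multiples of a vector with $\mathbb Q$-independent coordinates are dense in the torus. By compactness, finitely many translates of the product of our open sets by such multiples cover the torus. Hence the admissible $s$ have bounded gaps. □

**Lemma B.2.** *Let $1\le k<q$ and $A=3m\,20^k$. There is a family of normalized arrangements, with all abscissas in $[-A,A]$, that share $k(q-k)$ twins with the same labels and the same vertical order. For every assignment of parities to these twins, some member has each twin within $1/8$ of an integer of the assigned parity.*

*Proof.* Take the lines

$$\pm\,20^{-i}\xi\quad(1\le i\le k),\qquad \pm\,u_j(1-\xi/A)\quad(1\le j\le q-k),\qquad u_j\in[j,j+\tfrac14].$$

Add the zero line if $m$ is odd. Since $20^iu_j/A\le1/3$, the slopes are distinct and their order does not depend on the $u_j$. The two extreme lines meet at $\xi=0$, so normalization does not change abscissas.

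For each $i,j$, the two lines with sign $+$ and the two with sign $-$ form a twin at $\xi_i(u_j)$, where

$$\xi_i(u)=\frac{20^iu}{1+20^iu/A},\qquad \tfrac12\,20^i\le\xi_i'(u)\le20^i .$$

The other abscissas are $0$, $A$ and $-20^iu_j/(1-20^iu_j/A)$. All lie in $[-A,A]$.

Choose each $u_j$ by nested intervals, for $i=1,\dots,k$. Suppose the current interval has length at least $20^{-(i-1)}/4$. Its image under $\xi_i$ has length at least $5/2$. It therefore contains $[l-1/8,l+1/8]$ for an integer $l$ of either parity. The preimage of that interval has length at least $20^{-i}/4$, which continues the induction. □

## C UPPER BOUNDS

We use the sign-pattern theorem of Oleinik–Petrovskii, Milnor, Thom and Warren, in the form of Matoušek (2002, Theorem 6.2.1). For $s\ge k\ge2$, any $s$ real polynomials of degree at most $D$ in $k$ variables have at most $(50Ds/k)^k$ sign patterns in $\{-,0,+\}^s$.

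*Proof of Theorem 3.1(3).* First assume that all neurons are confined. Put $E=\binom m2$. For a pair $e=(i,j)$ with $i<j$, regard $F_e=\det(z_i,z_j,\cdot)$ as a linear form on $\mathbb R^3$. For a set $S$ of pairs, let

$$C_S=\{F_e>0\text{ for }e\in S,\ \ F_e<0\text{ for }e\notin S\}.$$

By (1), a complete reversal is a maximal chain $\emptyset=S_0\subset\dots\subset S_E$ with every $C_{S_k}$ nonempty.

We first count the possible collections $\{S:C_S\ne\emptyset\}$. No three breakpoints meet, so the $z_j$ span $\mathbb R^3$, and so do the normals $z_i\times z_j$. By Gordan's alternative, $C_S$ is empty exactly when the signed normals have a nontrivial nonnegative dependence, which may be taken minimal. By Cramer's rule, the signs in minimal dependences are determined by the signs of the $3\times3$ determinants of normals. These are at most $m^6$ polynomials of degree six in $3m$ variables. So there are $m^{O(m)}$ collections.

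We next show that one collection contains at most $3^E$ maximal chains. This is a spherical version of Knuth's argument. Perturb the forms so that any three are independent; nonempty cells stay nonempty. Each cell is now a cone over a convex polygon. Call $e\notin S$ an *exit* of $S$ if $C_{S\cup\{e\}}\ne\emptyset$. Then the plane $F_e=0$ carries a side of $C_S$.

The sides of $C_S$ indexed by members of $S$ are those whose inner normals are negative on a fixed point of $C_\emptyset$. The inner normals are the extreme rays of the dual cone in cyclic order, so these sides are consecutive. Hence at most two exits are adjacent to them.

Suppose that $e$ is an exit of both $S_k$ and $S_l$ in a chain, with $k<l$. In the plane $F_e=0$, join relative interior points of the two sides by a segment avoiding the origin. The segment leaves the side of $C_{S_l}$ at a point where another form $F_f$ changes sign. Thus $f\in S_l\setminus S_k$, and $f$ carries an adjacent side.

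It follows that each cell of the chain has at most two exits that were exits earlier. If $d_k$ is the number of exits of $S_k$, then $\sum_{k<E}d_k\le3E$. The AM–GM inequality gives $\prod_{k<E}d_k\le3^E$. A walk that chooses exits uniformly at random follows each maximal chain with probability at least $3^{-E}$. So there are at most $3^E$ chains.

If one neuron is not confined, apply this bound to the others; for $m=3$ they have only one reversal. There are $m$ choices for its label and at most $m^{2m}$ ways to insert its crossings. □

*Proof of Theorem 3.1(2).* The record determines $R(k)$. With the schedule, it determines $p$. Each $F_e$ is affine in time on each step. The history is therefore determined by the signs of

$$F_e(k)\qquad\text{and}\qquad F_e(k)F_f(k+1)-F_e(k+1)F_f(k).$$

The first family locates the step of each crossing. The second orders the crossings within a step. These are at most $Nm^4$ polynomials of degree at most four in the $3m$ initial coordinates. They have $(mN)^{O(m)}$ sign patterns. Part 3 supplies the bound $e^{O(m^2)}$. □

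## D PROOFS FOR SECTION 4

For a confined test neuron $z_*=(a_*,1,-t_*)$, the *standard forms* are

$$P=a-a_*w,\qquad U=\beta\,(b+t_*w),\qquad V=w,$$

where $\beta\ne0$. By (2), GF has $X'(0)=\beta(R_2+t_*R_1)$. If $R_2+t_*R_1\ne0$ initially, a suitable sign of $\beta$ gives a chart on a short interval.

### D.1 Proof of Theorem 4.1(1)

Choose $t_*\in I$ with $\sum_\sigma\lambda_i(1+t_*x_i)\ne0$, and take the one-neuron network $z_*=(1,1,-t_*)$. Then $R_2+t_*R_1$ is a nonconstant affine function of $c$. Choose $c<0$ where it is nonzero. Normalize, contract and translate the witnesses into the range of the clock. Lemmas A.1 and A.3 prove the GF claim on some interval $[0,T]$.

As $N\to\infty$, the GD polygons with rate $T/N$, parametrized on $[0,T]$, converge to the GF paths together with their one-sided derivatives. For large $N$, the runs from $\theta$ and from the finitely many $\theta_\omega$ remain confined, and the latter keep their histories. Their records agree exactly by Lemma A.2. □

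### D.2 Proof of Theorem 4.1(2)

One neuron, the *driver*, passes a row of samples. Their labels make the tilt oscillate for a block of $m-1$ neurons.

*The arrangements.* Apply Lemma B.1 to $m-1$ lines with period 8. Choose $2^{q'(q'-1)}$ dilations that place the twins in $(2,4)$ or $(6,8)$ modulo 8 in all possible ways. Translate them by a common multiple of 8 so that all abscissas lie in $(2,J)$ for an integer $J$.

Let $g_0=0$, and let $g_1,g_2,\dots$ repeat the pattern $-1,1,1,-1,1,-1,-1,1$. Define the $C^1$ function $\chi$ by $\chi(0)=\chi'(0)=0$ and $\chi''=-3g_k$ on $(k,k+1)$. For $\tau\ge1$ it has period 8. It is positive on $(1,5)$ and negative on $(5,9)$.

*The data and the driver.* Use the input–label pairs

$$(1,5),\qquad(2,0),\qquad(-1,\ g_J-4),\qquad(x_k',\ g_{k-1}-g_k)\quad(1\le k\le J).$$

The inputs $0>x_1'>\dots>x_J'>-1$ are chosen below. Start with the driver $(a,w,b)=(1,1,0)$, with $c=0$, and with block Gram matrix zero. For $I=(x_1',1)$, we initially have $R=(0,-2)$, and the sum of all residuals is 2.

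Write physical time as $\varepsilon\tau$, where $0\le\tau\le J+1$ and $\varepsilon$ is small. Dots denote derivatives in physical time. Define $x_k'$ successively as the driver's breakpoint at $\tau=k$. This is consistent, because the position of an inactive sample does not affect the flow.

All parameters and residuals change by $O(\varepsilon)$, and $x_k'=O(\varepsilon)$. For $k<\tau<k+1$, the sum of $r_i\bar x_i$ over the driver's active samples is $(0,g_k-2)+O(\varepsilon)$. Hence

$$\dot a=O(\varepsilon),\qquad\dot w=O(\varepsilon),\qquad \dot b=2-g_k+O(\varepsilon),\qquad \dot c=-2+O(\varepsilon).$$

The driver's breakpoint thus moves left with speed at least $1/2$. It passes each $x_k'$ transversally, and $x_1'=-2\varepsilon+O(\varepsilon^2)$. At the inputs 1 and 2 we get $\dot f=-g_k+O(\varepsilon)$. Therefore

$$R_1=\varepsilon\chi'(\tau)+O(\varepsilon^2),\qquad R_2=-2+O(\varepsilon).$$

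*The chart.* We have $\Phi=\mathrm{Id}+O(\varepsilon)$. Since $\dot\Phi_{wb}=-R_1\Phi_{ab}$, we also have $\Phi_{wb}=O(\varepsilon^2)$. The $w$-component of $\phi_a\times\phi_w$ is $\Phi_{ab}\Phi_{wa}-\Phi_{aa}\Phi_{wb}=O(\varepsilon^2)$. Equation (2) now gives

$$\dot p_a=O(\varepsilon),\qquad \dot p_w=\varepsilon\chi'(\tau)+O(\varepsilon^2),\qquad \dot p_b=-2+O(\varepsilon).$$

Take $z_*=(\varepsilon,1,\varepsilon)$. Its coordinates $a,b$ remain $O(\varepsilon)$, so its velocity is $O(\varepsilon)$ and its displacement is $O(\varepsilon^2)$. It is confined to $I$, with breakpoint $-\varepsilon+O(\varepsilon^2)$. The standard forms with $\beta=-1/(2\varepsilon)$ give a chart with

$$X=\tau+O(\varepsilon)\ \text{ in }C^1,\qquad Y=\varepsilon^2(\chi(\tau)+O(\varepsilon)).$$

*The histories.* Fix $\varepsilon$ small. Lemma A.1 gives $2^{q'(q'-1)}$ different reversals of the block, with all crossings after $\tau=1$. The driver starts to the right of the block. It crosses each block breakpoint exactly once, transversally, near $\tau=1/2$. These times are distinct because the block breakpoints are then distinct. Each full history is thus a complete reversal on $m$ labels. Lemma A.3 with $\mu=0$ finishes the proof. □

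### D.3 Proof of Theorem 4.2

We use a different one-neuron run, whose tilt is large enough to separate twins by nodes.

*The run.* Let $\alpha x+\beta$ be the least-squares line, so $\alpha>0$. With $H$ as in Section 3, a network with one confined neuron has

$$R=H\big(a(w,b)+ce_2-(\alpha,\beta)\big).$$

Choose $t_*\in I$ such that $c_*=\alpha t_*+\beta$ satisfies $D:=\sum_{i\notin\sigma}\lambda_i(c_*-y_i)\ne0$. Put $v=(1,-t_*)$. Let $u=(1,u_2)$ be an eigenvector of $H$, with eigenvalue $\mu$. Fix $\gamma>0$ so that $\gamma_0=\gamma(u_2+t_*)$ satisfies $|\gamma_0|<1/8$.

Let $S$ be a large integer, chosen below, and index the nodes by $k=-4S,\dots,4S$. Start from

$$a=\delta^{-1/2},\qquad (w,b)=\delta^{1/2}\big(\alpha v-\delta DH^{-1}(e_2-2\gamma u)\big),\qquad c=c_*,\qquad \eta=2\delta/\mu .$$

Put $\hat a=\sqrt\delta\,a$, $\hat v=(w,b)/\sqrt\delta$ and $\rho=R/\delta$. Initially $\rho=-D(e_2-2\gamma u)$. For fixed $S$, induction shows that $\rho$ stays bounded as $\delta\to0$ and that

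$$\hat a=1+O(\delta^3),\qquad \hat v^+=\hat v-\eta\hat a\rho,\qquad c^+=c-\eta(D+O(\delta)),$$
$$\rho^+=\rho-\tfrac2\mu H(\rho+De_2)+O(\delta).$$

Thus $\hat v=\alpha v+O(\delta)$, and the neuron is confined. With $\nu=-2D\delta^2/\mu$,

$$\eta R(k)=\nu\big(e_2-2\gamma(-1)^ku+O(\delta)\big).\tag{5}$$

*Test neurons.* Let $\kappa=\kappa_0/S$, where $\kappa_0$ has the sign of $\nu$. For a normalized arrangement, define

$$v_j(\tau)=v-\kappa\ell_j(\tau)e_2-\kappa\ell_j'\gamma\psi(\tau)u .$$

For $j\ge2$, take the test neuron $(\kappa\ell_j'/\nu,\ v_j(-4S))$. For $j=1$, take the neuron of the run divided by $\alpha\sqrt\delta$. The first and last neurons do not depend on the arrangement.

By (5), for $j\ge2$ the product $\nu a_j$ changes by $O(\nu^2)$ per step, so $a_j$ stays positive. Equation (5) then shows that $(w_j,b_j)\to v_j$ in $C^1$ on each step as $\delta\to0$. This also holds for $j=1$.

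Apply (4) to the lines $t_*+\kappa\ell_j$, with $(Y,X)=(\gamma\psi,\ \tau+\gamma u_2\psi)$. Subtracting multiples of the third row from the first two gives

$$\det(v_i,v_j)=\kappa(\ell_i'-\ell_j')\big(\tau+\psi(\tau)(\gamma_0+\gamma\kappa h_{ij})-\xi_{ij}\big).\tag{6}$$

*Choice of constants.* Contract normalized witnesses for all stretchable reversals, and the arrangement of Lemma B.1, so that their abscissas lie in $[-1,1]$. We use dilations by factors $s\in[S,2S]$.

Each dilated line has slope in $[0,1]$ and a zero in $[-2S,2S]$. Hence $|\ell_j|\le6S$ on $[-4S,4S]$. Fix $|\kappa_0|$ small, independently of $S$, so that every $v_j$ has positive first coordinate and breakpoint in $I$, and $|\gamma_0+\gamma\kappa h_{ij}|<1/4$.

The last factor of (6) then has slope at least $1/2$ and vanishes within $1/4$ of $\xi_{ij}$. For large $S$, different abscissas are more than 2 apart. Their crossings are correctly ordered and strictly separated by a node.

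For a twin with undilated vertices $(\xi,h^\pm)$, the two last factors at node $k$ are

$$k-s\xi+(-1)^k\big(\gamma_0+\gamma\kappa_0h^\pm s/S\big).$$

Let $J_\xi$ be the open middle third of the interval with endpoints $\gamma_0+\gamma\kappa_0h^\pm$. Suppose that $s\xi\in k+(-1)^kJ_\xi$ and that $s/S$ is close to 1. Then the two factors have opposite signs, so node $k$ separates the two crossings. Which comes first is decided by the parity of $k$.

The sets $J_\xi$ do not depend on $S$. By Lemma B.1 with period 2, each assignment of parities occurs for some $s\in[S,S+\Lambda]$, with $\Lambda$ independent of $S$. Dilate the witnesses by $S$. Take $S$ large and then $\delta$ small.

If $\kappa>0$, the initial breakpoint order reverses all labels. This changes no count and permutes the stretchable reversals, as the reflection $h\mapsto-h$ shows. Lemma A.3 now applies, and it preserves strict separation by nodes. □

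### D.4 Proof of Theorem 4.3

*No activation changes.* This step is the usual small-movement argument (Du et al., 2019). Write $v_j=(w_j,b_j)$ and $\varphi_j=(\mathrm{ReLU}(v_j\cdot\bar x_i))_i$. The NTK dominates $\sum_j\varphi_j\varphi_j^\top$. The functions $v\mapsto\mathrm{ReLU}(v\cdot\bar x_i)$ have kinks on different lines, so they are linearly independent. Thus $\mathbb E\,\varphi_j\varphi_j^\top$ is positive definite.

For some $\gamma>0$ depending on the data, the following hold initially for all $i,j$, with probability tending to one:

$$\sum_j\varphi_j\varphi_j^\top\succeq2\gamma m\,\mathrm{Id},\qquad |v_j|,\ \sqrt m\,|a_j|,\ |r_i|\le\log m,\qquad |v_j\cdot\bar x_i|\ge m^{-5/4}.$$

These follow from the law of large numbers, Gaussian tail bounds, Chebyshev's inequality and union bounds. With probability tending to one, each $m_I$ is also $\Theta(m)$, and some neuron counted by $m_I$ has $a\ge m^{-1/2}$.

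Suppose every $v_j$ has moved by at most $m^{-4/3}$ up to time $t$. For large $m$, all preactivations have then kept their signs with margin $m^{-5/4}/2$, and the NTK has stayed above $\gamma m\,\mathrm{Id}$. So $|r(t)|\le Ce^{-\gamma'mt}\log m$, with $C,\gamma'>0$ depending on the data.

For every activation pattern, this gives $\int|R|=O(m^{-1}\log m)$, and the same bound for $\|\Phi-\mathrm{Id}\|$. Consequently

$$|a_j(t)-a_j(0)|=O(m^{-1}\log^2m),\qquad |v_j(t)-v_j(0)|=O(m^{-3/2}\log^2m).$$

The last bound is $o(m^{-4/3})$. By continuity, all these estimates hold for all time. This proves part 1.

*Replacing a block.* Fix a bounded gap $I$, and take the $m_I$ neurons as a block. Let $z_1$ be a member with $a_1\ge m^{-1/2}$. It is confined forever, with uniform margins.

The other members almost surely have a positive definite Gram matrix $G'$. Symmetric $3\times3$ matrices form a space of dimension six. By Carathéodory's theorem for cones, $G'$ is the Gram matrix of positive multiples of at most six of these members. Splitting a vector into equal parts if necessary, we use exactly six.

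Put $z_*=z_1/w_1$. Almost surely $R_2+t_*R_1\ne0$ initially, since it is affine in $c$ with almost surely nonzero slope $\sum_\sigma\lambda_i(1+t_*x_i)$. The standard forms and Lemma A.1 give $m_I-6$ test neurons, arbitrarily close to $z_*$, that perform $\omega_I$ on an initial interval.

Multiply them by $w_1/\sqrt{m_I-6}$. Their Gram matrix is $z_1z_1^\top+\Delta$, with $\Delta$ arbitrarily small. Apply $(G'-\Delta)^{1/2}G'^{-1/2}$ to the six other vectors. The new block has the original size and the original Gram matrix.

Since $\Phi$ is bounded on $[0,\infty)$ and the margins are uniform, a small enough perturbation keeps every pattern and keeps the $m_I-6$ neurons confined for all time. Make this replacement in each bounded gap in turn. By Lemma A.2, the record on $[0,\infty)$ is unchanged. □
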